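# A Complexity Dichotomy for Nonconvex and Composite Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured sparse models are often fitted with a sum of overlapping, capped seminorms. The proximal step of such a regularizer is usually treated as intractable, and algorithms are designed to avoid it. In this paper, we classify its complexity, in a diagonal metric, for every finite family of semialgebraic seminorms. If each seminorm is monotone and submodular on every orthant, the step can be solved globally in polynomial time. In every other case it is NP-hard, and even finding a *local* minimizer is PLS-hard. The same construction shows that finding a local minimizer of plain capped-$\ell_1$ least squares is PLS-complete. We also identify an exception that arises from uniform parameters. For the graph-guided fused lasso with a common cap and the Euclidean metric, an exact local minimizer can be found by solving polynomially many convex problems.

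## Introduction

Many learning tasks are posed as

$$\min_{\mathbf x\in\mathbb R^d}\ \ell(\mathbf x)+r(\mathbf x),\tag{1}$$

with a loss $\ell$ and a regularizer $r$. In structured sparse modeling, $r$ adds up seminorms of small, overlapping sets of features. Examples are the Euclidean norm of a group and the absolute difference across an edge of a feature graph. Capping each seminorm reduces the bias on large coefficients (Zhang 2010; Shen and Huang 2010), at the price of convexity.

Two kinds of solvers are common. Multi-stage convex relaxation (Zhang 2010) solves convex problems until the set of capped terms stops changing. Proximal gradient methods (Gong et al. 2013) repeatedly minimize $r$ plus a separable quadratic. Zhong and Kwok (2014) observed that no efficient solver was available for this proximal step when $r$ is nonconvex and composite. Their GD-PAN algorithm averages the proximal steps of the individual terms, and its guarantee concerns a critical point of a surrogate objective.

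This leaves two questions. For which composite regularizers is the proximal step really hard? When it is hard, can one at least find a local minimizer of the original objective?

In this paper, we answer both questions for capped seminorms.

- **A dichotomy (Theorem 1).** Fix the seminorms from which $r$ may be built. Either the proximal step in a diagonal metric is globally solvable in polynomial time, or it is NP-hard globally and PLS-hard locally. An explicit condition on the seminorms separates the two cases.
- **General losses (Theorem 2).** With the square loss, finding a local minimizer of (1) is PLS-complete already for the separable capped-$\ell_1$ penalty.
- **Uniform parameters (Theorem 3).** For the capped graph-guided fused lasso as defined by Zhong and Kwok, an exact local minimizer of the Euclidean proximal step can be computed in polynomial time.

The main contribution is the local hardness. It holds for every seminorm outside the tractable class, and it applies to all fixed points of multi-stage convex relaxation, however they are found.

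## Problem Formulation

We consider the proximal step in a diagonal metric,

$$\min_{\mathbf x\in\mathbb R^d}\ f(\mathbf x)\equiv\sum_{i=1}^d\frac{a_i}{2}(x_i-u_i)^2+\sum_{k=1}^K w_k\min\{\omega_k(\mathbf x_{g_k}),\theta_k\},\tag{2}$$

under the following assumptions.

**(A1)** Each $\omega_k$ belongs to a fixed finite set $\Gamma$ of seminorms. Their graphs are semialgebraic over $\mathbb Q$, that is, Boolean combinations of polynomial inequalities with rational coefficients.

**(A2)** An instance lists the $\omega_k$, the tuples $g_k$ of distinct indices, and rationals $u_i$ and $a_i,w_k,\theta_k>0$, written in binary.

For $J\subseteq\{1,\dots,K\}$, let $f_J$ be obtained from $f$ by replacing the $k$th minimum with $\theta_k$ if $k\in J$, and with $\omega_k(\mathbf x_{g_k})$ otherwise. Then $f=\min_J f_J$. Each $f_J$ is strongly convex, with a unique minimizer $\mathbf x^J$.

**Definition 1.** *The point $\mathbf x^J$ is a fixed point if $f(\mathbf x^J)=f_J(\mathbf x^J)$.*

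These are the points at which multi-stage convex relaxation can stop. Every local minimizer $\mathbf x$ of $f$ is one. Indeed, if $f_J(\mathbf x)=f(\mathbf x)$, then $\mathbf x$ also minimizes the convex majorant $f_J$.

Given an instance and a rational $\xi>0$, we study two tasks:

- $\mathrm{Global}(\Gamma)$: find a point whose value is within $\xi$ of $\min f$.
- $\mathrm{Local}(\Gamma)$: find a point within distance $\xi$ of some fixed point.

PLS is the class of local search problems whose costs and improving moves are computable in polynomial time (Johnson, Papadimitriou, and Yannakakis 1988). A polynomial algorithm for a PLS-hard problem would find local optima for all of them.

**Definition 2.** *A seminorm $\omega$ is cooperative if, on every closed orthant and as a function of the magnitudes $|x_i|$, it is nondecreasing and submodular.*

Submodularity means $h(\mathbf x\wedge\mathbf y)+h(\mathbf x\vee\mathbf y)\le h(\mathbf x)+h(\mathbf y)$, with coordinatewise minimum and maximum. Equivalently (Topkis 1978), for every pair of arguments, with the others fixed, the *mixed differences*

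$$h(s',t')-h(s',t)-h(s,t')+h(s,t),\qquad s<s',\ t<t',$$

are nonpositive.

### Example Regularizers

- **Overlapping groups.** The $\ell_p$ norms, $1\le p\le\infty$, are cooperative.
- **Graph-guided and generalized lasso.** The seminorm $|\mathbf c^T\mathbf x|$ is not monotone if $\mathbf c$ has at least two nonzero entries.
- **Sparse fusion.** The seminorm $|x_1-x_2|+\alpha(|x_1|+|x_2|)$, with $\alpha\ge0$, is cooperative exactly when $\alpha\ge1$. The complexity therefore changes at $\alpha=1$.
- **Trace norm.** It is not monotone on $2\times2$ blocks. Zeroing one entry of the all-ones matrix raises it from $2$ to $\sqrt5$.
- **Exclusive sparsity.** The norm $\sqrt{(|x_1|+|x_2|)^2+x_3^2}$ is monotone but not submodular, since $\omega(1,1,1)+\omega(0,0,1)>\omega(1,0,1)+\omega(0,1,1)$.

## Complexity of the Proximal Step

We first treat the tractable case. Hardness is then proved in three stages. A PLS-complete problem is encoded in a system of rules, the rules are encoded in a quadratic program with kinks, and this program is simulated by an arbitrary noncooperative seminorm.

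### Cooperative Regularizers

**Proposition 1.** *If every seminorm in $\Gamma$ is cooperative, then $\mathrm{Global}(\Gamma)$ is solvable in time polynomial in the input length and $\log(1/\xi)$.*

*Proof.* Fix a closed orthant containing $\mathbf u$. Zeroing the coordinates of $\mathbf x$ that have the wrong sign does not increase any $f_J$. We may thus work in this orthant, with magnitudes as coordinates.

Let $\mathbf z$ be the indicator vector of $J$. The function $(1-z_k)\omega_k(\mathbf x_{g_k})$ is submodular in $\mathbf x$, and its increment in $z_k$ is nonincreasing in $\mathbf x$. Hence $f_J(\mathbf x)$ is jointly submodular. For $G(J)=\min f_J$, this gives

$$G(J\cap J')+G(J\cup J')\le f_{J\cap J'}(\mathbf x^J\wedge\mathbf x^{J'})+f_{J\cup J'}(\mathbf x^J\vee\mathbf x^{J'})\le G(J)+G(J').$$

The Lovász extension of $G$ is therefore convex. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) evaluates $G$, and then minimizes this extension, in time polynomial in the number of accurate bits. The value of the extension at a point is a convex combination of the values of $G$ on at most $K+1$ level sets. The best of these sets is near-optimal, and we return a near-minimizer of its $f_J$. ∎

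### A System of Rules

Identify $n$-bit strings with integers, most significant bit first. Let $C$ be a circuit on such strings with $C(0)>0$. Call $x$ *live* if $C(x)>x$. The problem Iter asks for a live $x$ such that $C(x)$ is not live. It is PLS-complete (Morioka 2001; see Fearnley et al. 2023).

A *rule* acts on a state of Boolean variables. It has a *guard* in conjunctive normal form, a *target* literal on a bit that does not occur in the guard, and an integer *priority*. It is *active* if its guard is true. It is *dominant* if it is active and every other active rule that mentions its target bit, in a guard or a target, has lower priority. A state is *obedient* if all dominant rules have true targets.

**Proposition 2.** *From $C$, one can build in polynomial time a system of rules with a distinguished $n$-bit register such that:*

1. *the priorities of rules that mention a common bit differ by at most $3$;*
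2. *in every obedient state, the register holds a solution of Iter, and each of its bits is the target of a dominant rule.*

*Proof.* The *transcript* of $x$ is $x$ followed by the gate values of a circuit that tests whether $x$ is live. For $1\le k\le n$, let $\mathrm{good}_k(R,X)$ state that $R$ is the transcript of a live string whose first $k-1$ bits agree with those of $X$ and whose $k$th bit is $1$. This is a conjunction of polynomially many clauses.

Take a layered circuit of fan-in two that computes the transcript of $C(x)$ from $x$. Number its layers $n+1,\dots,T$, and let each layer keep $x$ in its first $n$ bits. We use registers $X_0,\dots,X_T$, and transcript registers $R_{k,j}$ for $1\le k\le n$ and $k\le j\le T$. The distinguished register is $X_n$.

To copy a bit or evaluate a gate, we use one rule for each assignment of its inputs. Exactly one of these rules is then active, unless an additional guard is false. The rules are:

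| Priority | Action |
|---|---|
| $0$ | Set $X_0$ to $0$. |
| $-2j$, for $1\le j\le T$ | If $j\le n$, copy $X_{j-1}$ to $X_j$. Otherwise, compute the layer $X_j$ from $X_{j-1}$. |
| $1-2j$, for $k\le j\le T$ | Under the guard $\mathrm{good}_k(R_{k,j},X_{j-1})$, copy $R_{k,j}$ to $R_{k,j-1}$ if $j>k$, and copy its first $n$ bits to $X_k$ if $j=k$. |
| $-1-2T$ | Copy the transcript in $X_T$ to every $R_{k,T}$. |

The first claim follows by inspection.

Consider an obedient state. Rules that write $X_j$ have higher priority than rules that read it. So every bit of $X_j$ is the target of a dominant rule. It follows that $X_0=0$ and that all circuit layers are correct. For $1\le k\le n$, the register $X_k$ holds the first $n$ bits of $R_{k,k}$ if $\mathrm{good}_k(R_{k,k},X_{k-1})$ is true, and equals $X_{k-1}$ otherwise.

Hence $x=X_n$ is live, and $X_j$ agrees with $x$ on the first $k$ bits whenever $j\ge k$. In particular, the predicate $\mathrm{good}_k(\cdot,X_{j-1})$ is the same for all $j\ge k$.

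Suppose that $C(x)$ is live, and let $k$ be the first position where it differs from $x$. Then $x_k=0$, and the transcript of $C(x)$ satisfies $\mathrm{good}_k$. We show that $R_{k,j}$ satisfies $\mathrm{good}_k$, by downward induction from $j=T$ to $j=k$.

If it does not, no active rule reads $R_{k,j}$. Its source is the transcript in $X_T$ or the register $R_{k,j+1}$, and this source is good. The rules that copy the source are thus active and dominant. So $R_{k,j}$ equals its source and is good after all.

At $j=k$, we conclude that the $k$th bit of $X_k$ is $1$. This contradicts $x_k=0$. ∎

### From Rules to a Quadratic Program

Consider

$$F(\mathbf s)=q(\mathbf s)-\sum_{i=1}^N\kappa_i|s_i|,\qquad \mathbf s\in[-1,1]^N,\tag{3}$$

where $q$ is a rational quadratic polynomial and the $\kappa_i\ge0$ are rational. Let $W_i$ be $\kappa_i$ plus the sum of the absolute coefficients of the monomials of $q$ that contain $s_i$. We assume $W_i>0$.

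**Definition 3.** *The point $\mathbf s$ is $\varepsilon$-stable if there is $\mathbf z\in\{\pm1\}^N$ such that, for all $i$, $z_is_i\ge-\varepsilon$ and*

$$\partial_iq(\mathbf s)-\kappa_iz_i\ge-\varepsilon W_i\ \text{ if }s_i<1,\qquad \partial_iq(\mathbf s)-\kappa_iz_i\le\varepsilon W_i\ \text{ if }s_i>-1.$$

The tolerance is relative to each variable's own scale. The next result needs only an inverse polynomial $\varepsilon$, which is what will let us approximate quadratic functions by polynomially many caps.

**Proposition 3.** *From $C$, one can build in polynomial time a function (3) with convex $q$, and an inverse polynomial $\varepsilon$, such that a solution of Iter can be read from any point within $2\varepsilon$ of an $\varepsilon$-stable point in the maximum norm.*

*Proof.* Let $P$ be the total number of rules, clauses and literal occurrences in Proposition 2. Set $B=8P$ and $Q=64PB^3$. Give rule $\rho$ the weight $\beta_\rho=B^{\mathrm{priority}(\rho)}$.

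We represent bits by $z_b=\pm1$. A literal on $b$ with sign $e$ is true when $ez_b=1$. Let $e_\rho$ be the sign of the target of $\rho$, and $e_l$ the sign of a literal occurrence $l$ in the guard of rule $\rho(l)$.

Introduce variables $y_\rho,t_l\in[0,1]$ and $v_b\in[-1,1]$. The first two kinds are mapped affinely onto $[-1,1]$ to match (3). Define

$$D_b=\sum_{\rho\text{ targets }b}\beta_\rho e_\rho y_\rho+2\sum_{l\text{ on }b}\beta_{\rho(l)}e_lt_l,\qquad \Lambda_b=4P\max_{\rho\text{ mentions }b}\beta_\rho,$$

so that $|D_b|\le\Lambda_b/2$. With $c$ ranging over clauses, let

$$F=\sum_b\Lambda_b\Big[\frac Q2\Big(v_b-\frac{D_b}{\Lambda_b}\Big)^2-|v_b|\Big]+\sum_\rho\beta_\rho\Big[2\sum_{l\in\rho}t_l-2y_\rho+\frac Q2\sum_{c\in\rho}\Big(y_\rho-\sum_{l\in c}t_l\Big)^2\Big].$$

The scale of $v_b$ is at most $\mathrm{poly}(P)\Lambda_b$. The scale of a variable of rule $\rho$ is at most $\mathrm{poly}(P)\beta_\rho$. We can therefore choose an inverse polynomial $\varepsilon<1/Q$ for which all the errors below are at most $\iota=1/(10P)$.

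Take an $\varepsilon$-stable point, and let $z_b$ be the sign attached to $v_b$. The values $v_b=\pm1$ violate stability. Hence

$$|Q(v_b-D_b/\Lambda_b)-z_b|\le\iota.\tag{4}$$

Write $\pi_c=Q(y_\rho-\sum_{l\in c}t_l)$. Up to the errors, the derivatives in $t_l$ and $y_\rho$, divided by $\beta_\rho$, are

$$G_l=4\cdot\mathbf 1[l\text{ false}]-\pi_c,\qquad G_\rho=\sum_{c\in\rho}\pi_c-2-e_\rho z_b,$$

where $b$ is the target bit of $\rho$. A variable equals $0$ if its $G$ exceeds $\iota$, and equals $1$ if its $G$ is below $-\iota$. This has three consequences.

1. *Always $\pi_c\ge-\iota$.* Otherwise all $t_l$ in $c$ vanish, which gives $\pi_c\ge0$.
2. *An active rule has $y_\rho=1$.* Each of its clauses has a true literal $l$. If $\pi_c>\iota$, then $t_l=1$, which gives $\pi_c\le0$. So all $\pi_c\le\iota$, and $G_\rho\le P\iota-1<-\iota$.
3. *All variables of an inactive rule are at most $4/Q$.* Let $c$ be a false clause. If $\pi_c>3.5$, then $G_\rho>\iota$, so $y_\rho=0$ and $\pi_c\le0$. Hence $\pi_c\le3.5$. All $t_l$ in $c$ then vanish, and $y_\rho\le3.5/Q$. Item 1 bounds the other $t_l$.

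Now let $\rho$ be dominant, with target bit $b$. Other active rules that mention $b$ have weight at most $\beta_\rho/B$. Inactive ones have weight at most $B^3\beta_\rho$. Therefore

$$e_\rho D_b\ge\beta_\rho\Big(1-\frac{2P}{B}-\frac{8PB^3}{Q}\Big)\ge\frac{\beta_\rho}{2}\ge\frac{8\Lambda_b}{Q}.$$

By (4), $e_\rho v_b\ge6/Q$. Since $z_bv_b\ge-\varepsilon$, we get $z_b=e_\rho$.

So $\mathbf z$ is obedient. By Proposition 2, the signs of the $v_b$ in the distinguished register spell a solution, and they survive a perturbation of size $2\varepsilon$. ∎

### Simulation by an Arbitrary Noncooperative Seminorm

Fix a noncooperative $\omega\in\Gamma$. We use three standard facts (Bochnak, Coste, and Roy 1998):

- The domain of a semialgebraic function splits into finitely many smooth pieces, on each of which the function is smooth.
- A semialgebraic function of $\delta$ that tends to zero with $\delta$ is $O(\delta^\gamma)$ for some $\gamma>0$.
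- A nonempty set that is first-order definable over the reals with rational coefficients contains a point with algebraic coordinates.

A *site* is a pair $(p,\alpha)$ with $p\alpha>0$. Two sites $(p,\alpha)$ and $(p',\alpha')$ are joined by a *link of sign* $\sigma=\pm1$ if, for two arguments of $\omega$ and some fixed values $\mathbf c$ of the others, the function

$$h(s,t)=\omega(p+\alpha s,\ p'+\alpha't,\ \mathbf c)$$

has one of the following properties at the origin.

**(L1)** It is differentiable, and $\sigma\,\partial_1h\,\partial_2h>0$.

**(L2)** It is $C^2$ nearby, and $\sigma\,\partial_1\partial_2h<0$.

**(L3)** It equals an affine function plus $\mu|s-\sigma t|+o(|s|+|t|)$, with $\mu>0$.

Such a link will be used to enforce $t\approx\sigma s$. The sign of a chain of links is the product of their signs.

**Proposition 4.** *There is a link of type (L1). Any two sites are joined by a chain of sign $+1$ and by a chain of sign $-1$.*

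*Proof.* In each open orthant, we use magnitudes as coordinates.

*Claim.* If an orthant and two arguments $i,j$ yield no link of sign $\sigma$, then $\sigma\,\partial_i\omega\,\partial_j\omega\le0$ wherever $\omega$ is differentiable there, and $\sigma$ times every mixed difference in $i,j$ is nonnegative.

The first assertion is the absence of (L1). For the second, suppose that a two-variable section $h$ has a mixed difference of sign $-\sigma$ on $[s_0,s_1]\times[t_0,t_1]$. Then $\partial_2h(s_1,t)-\partial_2h(s_0,t)$ has sign $-\sigma$ for a set of $t$ of positive measure.

The function $h$ is smooth off finitely many points and smooth arcs, and it is smooth along each arc. After perturbing $s_0$ and $s_1$ slightly, we can choose such a $t$ whose horizontal segment has smooth endpoints, avoids the exceptional points, and meets the arcs transversally. Along this segment, $\partial_2h$ has either a derivative or a jump of sign $-\sigma$. The first case gives (L2).

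In the second case, $h$ is differentiable along the arc at the crossing. Its subdifferential there is thus a segment normal to the arc. The segment contains both one-sided limits of $\nabla h$. Let $(\zeta_1,\zeta_2)$ be the right limit minus the left limit. Then $\zeta_2$ has sign $-\sigma$. Convexity gives $\zeta_1\ge0$, and transversality gives $\zeta_1\ne0$. The directional derivative of $h$ is therefore linear plus a positive multiple of $|\zeta_1s+\zeta_2t|$. Rescaling gives (L3), and the claim follows.

*Sites of equal sign.* The function $\omega$ is smooth on a dense open set, from which we remove the coordinate hyperplanes. If its gradient had at most one nonzero entry throughout this set, then $\omega$ would have the form $\max_i c_i|x_i|$, which is cooperative. So $\partial_i\omega\,\partial_j\omega\ne0$ near some point $\mathbf p$, for some $i\ne j$. This gives an (L1) link.

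The link and its sign persist when we perturb $p_i$, multiply $\mathbf p$ by any nonzero number, or change the magnitudes of $\alpha$ and $\alpha'$. Two such links with a common second site form a positive chain. These chains join any two sites whose positions have ratio close to $1$. By repetition, they join any two sites whose positions have equal sign.

*Sites of opposite sign.* Keep $i,j$, and note that $\omega(\mathbf e_i),\omega(\mathbf e_j)>0$. Suppose that an orthant with $x_i>0>x_j$ yields no positive link in these arguments. By the claim and continuity,

$$\omega(s\mathbf e_i-t\mathbf e_j)\ge s\,\omega(\mathbf e_i)+t\,\omega(\mathbf e_j)\qquad(s,t\ge0).$$

The triangle inequality forces equality. By upper semicontinuity of the subdifferential, both partial derivatives are then positive at points of differentiability near $\mathbf e_i-\mathbf e_j$. This contradicts the claim. Thus all sites are joined by positive chains.

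*A negative link.* If none existed, the claim would make $\omega$ submodular on every orthant, with no two partial derivatives of opposite signs. Euler's identity $\sum_i|x_i|\,\partial_i\omega=\omega\ge0$ would then make all partial derivatives nonnegative, and $\omega$ would be cooperative. So a negative link exists, and a detour through it gives the negative chains. ∎

**Proposition 5.** *Given a function (3) and $\varepsilon\in(0,1)$, one can build an instance (2) that uses only $\omega$, a point $\mathbf x^\circ$, and an affine map $\Pi$, in time polynomial in the input length and $1/\varepsilon$, such that:*

1. *for every fixed point $\mathbf x$, there is an $\varepsilon$-stable $\mathbf s$ with $\|\mathbf s-\Pi(\mathbf x)\|_\infty\le\varepsilon$;*
2. *$\min f-f(\mathbf x^\circ)$ is within $\varepsilon\sum_iW_i$ of $\min F-F(\mathbf 0)$.*

*Proof.* Fix an (L1) link, and call its sites *home* and *port*. Also fix two chains of opposite signs from home to port. These finitely many data can be taken algebraic. Constants in $O(\cdot)$ depend only on them and on $\omega$. For a large constant $c_0$, set

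$$M=c_0/\varepsilon^2,\qquad M'=c_0NM,\qquad \varepsilon_1=\varepsilon/(c_0N).$$

A variable $s$ at site $(p,\alpha)$ stands for the coordinate $x=p+\delta\alpha s$ of (2), where $\delta>0$ is small.

**Step 1: an ideal objective.** Place every $s_j$ at home. For each monomial $c\,s_is_j$ of $q$ with $i<j$, attach one of the two chains to $s_j$, with a new variable at each further site. Negate new variables as needed so that all links of the chain become positive. Let $t$ be its last variable. We choose the chain so that the (L1) link between $s_i$ and $t$ then has sign $-\operatorname{sign}(c)$.

Call $s_j$ and the variables on its chains the *copies* of $j$. There are $O(N)$ of them. Define $E$ from $F$ by replacing each $c\,s_is_j$ with $c\,s_it$, and adding:

- a *tie* on each link of the chains of $j$, equal to $MW_j(s-t)^2$ for types (L1) and (L2), and to $MW_j|s-t|$ for type (L3);
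- a *wall* $\frac12M'W_j\operatorname{dist}(s,[-1,1])^2$ on each copy $s$ of $j$.

**Step 2: gadgets.** We imitate each piece of $E$ by terms of (2) and univariate quadratics. The *force* of such a gadget is its contribution to the condition $\mathbf 0\in\partial f_J$, in the coordinates $s$.

Every fixed point satisfies $|x_i-u_i|=O(\sum_kw_k)/a_i$, whatever the caps are. We fill the unused arguments of $\omega$ with fresh variables, and pin these to their required values by taking $a_i$ huge. The same bound lets us leave a term uncapped by taking $\theta_k$ huge.

The approximations below hold within a small $\nu$, uniformly on $[-7,7]^2$, including the pinning error. If a convex function is this close to a fixed linear or quadratic function, its subgradients on $[-6,6]^2$ are within $O(\sqrt\nu)$ of the corresponding gradient. This follows from the subgradient inequality with a step of length $\sqrt\nu$.

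*(a) Walls and (L1) links.* For an (L1) link, the convex function $L=(h(\delta\,\cdot)-h(\mathbf 0))/\delta$ is close to a linear form $\lambda(s,t)$. For a single variable, use an argument with $\omega(\mathbf e_i)>0$ and pin the others at zero. After normalization, this gives a $1$-Lipschitz $L$ close to $\lambda=\pm s$.

In both cases $h(\mathbf 0)>0$. So for bounded $\tau$ and small $\delta$, the function $\min\{L,\tau\}$ is a term of (2) plus a constant. A Riemann sum of such terms with mesh $\varepsilon_2\ge\sqrt\nu$ matches

$$\int_{-A}^{A}\min\{\lambda,\tau\}\,d\tau$$

within $O(\varepsilon_2)$, in value and in force. For the force, note that only thresholds within $\nu$ of $\lambda$ can be on the wrong branch.

For one variable and $A=1$, adding $s^2/2-\lambda$ gives $\frac12\operatorname{dist}(s,[-1,1])^2$ plus a constant. For a link and a large constant $A$, the integral is $A\lambda-\lambda^2/2$ plus a constant. Its mixed monomial is a positive multiple of $-\sigma st$.

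*(b) Kinks.* For one variable, $2\min\{L,0\}-\lambda$ imitates $-|s|$. Its force is $-z+O(\sqrt\nu)$, where $z=\pm1$ is determined by whether this single term lies in $J$. Moreover, $zs\ge-\nu$.

*(c) (L2) links.* The uncapped term $h(\delta\,\cdot)/\delta^2$, minus its affine part, is close to a quadratic form. Its mixed monomial is again a positive multiple of $-\sigma st$.

*(d) (L3) links.* These occur with $\sigma=1$. The uncapped term $h(\delta\,\cdot)/(\mu\delta)$, minus its affine part, is close to $|s-t|$. Apply the subgradient inequality at $(s,t)\pm(1,1)$ and at $(t,t)$. It shows that the force is $(\psi,-\psi)+O(\nu)$, with $\psi\cdot(s-t)\ge|s-t|-2\nu$.

Scale each gadget by its required coefficient, and correct the univariate monomials. The quadratic corrections at a copy of $j$ total $O(NMW_j)$. The wall outweighs them, so every $a_i$ is positive.

Choose $\varepsilon_2$ and $\nu$ inverse polynomial, so that on $[-6,6]^2$ each gadget touching a copy of $j$ has error at most $\varepsilon_1W_j$. This is possible for the monomials because $|c|\le\min\{W_i,W_j\}$. By semialgebraicity, an inverse polynomial $\delta$ suffices.

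There are polynomially many terms, and fixed points are bounded by a number of polynomial length. Rounding all data to polynomially many bits therefore adds a negligible error. Let $\Pi$ return the home variables. Let $\mathbf x^\circ$ have all copies zero and all pinned variables at their values.

**Step 3: fixed points.** Take a fixed point, and let $R$ be the largest magnitude of a copy. Suppose $R>6$, attained at a copy of $j$.

The wall gadget there has force of magnitude at least $M'W_j(R-3)\ge M'W_jR/2$. All other forces on this copy total $O(NMW_jR)$. For (a), (b) and (d), this follows from Lipschitz continuity of $\omega$. For (c), the function $h$ minus its tangent plane lies between $0$ and $O(s^2+t^2)$ on the whole plane, so the rescaled subgradients grow at most linearly. Our choice of $M'$ makes balance impossible. Hence $R\le6$, and the estimates of Step 2 apply.

Let $\bar s_j$ be the projection of the home copy onto $[-1,1]$. Multiply the balance equation of each copy $s$ of $j$ by $s-\bar s_j$, and sum. Up to errors:

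- each tie contributes at least $MW_j(s-t)^2/12$;
- each wall contributes at least $M'W_j\operatorname{dist}(s,[-1,1])^2$.

The other terms and all errors total $O(W_j)$. Since the chains have bounded length, every copy of $j$ is within $O(M^{-1/2})$ of $\bar s_j$.

Set $s_j=1$ if some copy exceeds $1$, set $s_j=-1$ if some copy is below $-1$, and set $s_j=\bar s_j$ otherwise. Take $z_j$ from (b), or any sign with $z_js_j\ge0$ if $\kappa_j=0$. Now sum the balance equations of the copies of $j$ without multipliers. The ties cancel up to errors, leaving

$$\partial_jq(\mathbf s)-\kappa_jz_j+(\text{sum of wall derivatives})=O(M^{-1/2}+N\varepsilon_1)\,W_j.$$

The wall derivatives are nonpositive if $s_j<1$, and nonnegative if $s_j>-1$. Also, $z_js_j\ge-\nu-O(M^{-1/2})$. For large $c_0$, this proves the first claim.

For the second, $f-f(\mathbf x^\circ)$ matches $E-E(\mathbf 0)$ within $O(N\varepsilon_1)\sum_jW_j$ on the region considered. Setting all copies according to a minimizer of $F$ gives the upper bound on $\min f$. Conversely, a global minimizer of $f$ is a fixed point. Ties and walls are nonnegative, so there $E\ge F(\mathbf s)-O(M^{-1/2})\sum_jW_j$. This gives the lower bound. ∎

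### The Dichotomy

**Theorem 1.** *Let $\Gamma$ satisfy (A1).*

1. *If all its seminorms are cooperative, $\mathrm{Global}(\Gamma)$ is solvable in polynomial time.*
2. *Otherwise, $\mathrm{Global}(\Gamma)$ is NP-hard and $\mathrm{Local}(\Gamma)$ is PLS-hard. In particular, it is PLS-hard to find a point within $\xi$ of a local minimizer.*

*Proof.* Part 1 is Proposition 1. PLS-hardness follows from Propositions 3 and 5, with $\xi$ so small that $\Pi$ changes by at most $\varepsilon$ over distance $\xi$.

For NP-hardness, take a graph with $m$ edges and no isolated vertices, and let $F=\sum_{\{i,j\}}s_is_j$, summed over the edges. Since $F$ is multilinear, $\min F=m-2\,\mathrm{maxcut}$. Apply Proposition 5 with $\varepsilon=1/(8m)$. A solution of $\mathrm{Global}(\Gamma)$ with $\xi=1/4$ then determines the size of a maximum cut. ∎

Suppose that terms may also multiply their arguments by positive feature weights. This preserves cooperativity, and it absorbs both the $a_i$, which can be rounded to squares, and the differences between caps. In that model, the same dichotomy holds for the Euclidean proximal step with a single $\theta$.

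With a nonseparable loss, local hardness reaches even the simplest cooperative regularizer.

**Theorem 2.** *Given rational $\mathbf y$ and a rational matrix $\mathbf S$ of full column rank, it is PLS-complete to find a local minimizer of*

$$\tfrac12\|\mathbf y-\mathbf S\mathbf x\|^2+\sum_i\min\{|x_i|,1\}.$$

*Proof.* Define $f_J$ and $\mathbf x^J$ as before. For membership, use the cost $\min f_J$, which is the value of a convex quadratic program, and let a move change one element of $J$.

If a coordinate of $\mathbf x^J$ is strictly on the wrong branch, changing that element lowers the cost. If $|x_i^J|=1$, the change preserves the value at $\mathbf x^J$ but makes the $i$th partial derivative nonzero, so it also lowers the cost. At a locally optimal $J$, we therefore have $f=f_J$ near $\mathbf x^J$, and $\mathbf x^J$ is a local minimizer.

For hardness, take $F$ from Proposition 3. Keep the convex $q$ as it is, and use no chains. Add the wall and kink gadgets with $L(s)=s$ exactly. The result is a positive definite quadratic plus terms $w_k\min\{s_{i(k)},\tau_k\}$. Replace each such term, using a new variable $t_k$, by

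$$\frac{w_k}{2\nu}(t_k-s_{i(k)})^2+w_k\min\{t_k,\tau_k\}.$$

At a fixed point, this transmits the force $w_k$ or $0$ to $s_{i(k)}$, and $|t_k-s_{i(k)}|\le\nu$. Step 3 of Proposition 5 applies unchanged.

Now use the coordinates $\theta+w_k(t_k-\tau_k)$ and $2\theta+s_i$. Keep the quadratic part, and penalize every coordinate by $\min\{|\cdot|,\theta\}$. The quadratic in $(\mathbf s,\mathbf t)$ is positive definite, and the penalty has bounded slopes. So $(\mathbf s,\mathbf t)$ is bounded at all fixed points, independently of $\theta$, by a number of polynomial length. For large $\theta$, the penalty there equals $\sum_kw_k\min\{t_k,\tau_k\}$ plus a constant. Rescaling makes $\theta=1$.

Finally, a rational positive definite quadratic has the stated least-squares form, up to a constant. Use its $LDL^T$ factorization, and write each pivot $p/p'=pp'/p'^2$ as a sum of rational squares from the binary expansion of $pp'$. ∎

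Singleton groups transfer this hardness to least squares with the capped overlapping group lasso. Taking successive differences as variables transfers it to the capped fused lasso on a chain.

## Proposed Algorithm

The hard instances of Theorem 1 use different $a_i$ and $\theta_k$. We now show that some such freedom is necessary. Consider

$$f(\mathbf x)=\tfrac12\|\mathbf x-\mathbf u\|^2+\sum_{k=\{i,j\}}w_k\min\{|x_i-x_j|,\theta\}\tag{5}$$

on a graph with $d$ vertices and $K\ge1$ edges. This is the proximal step of the capped graph-guided fused lasso of Zhong and Kwok (2014), with the stepsize absorbed into the weights.

**Preprocessing.** Sort the $u_i$, and split the vertices into blocks at gaps larger than $\theta$. Delete the edges between blocks.

At a local minimizer of the reduced problem, each $x_i$ lies in the range of $\mathbf u$ on its block, since clipping would otherwise lower the corresponding $f_J$. The deleted terms are thus locally constant, and it suffices to treat the reduced problem. Start with each block at the midpoint of its range. This point has $0\le f\le d^3\theta^2/8$.

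**One phase.** First take one multi-stage step, and call the result $\mathbf c$. It has the form $\mathbf x^J$, so its bit length stays polynomial over all phases.

Choose a shifted grid $\tau+\theta\mathbb Z$ at distance at least $\theta/(2d)$ from every $c_i$. This is possible because their residues modulo $\theta$ leave a gap of length at least $\theta/d$. Let $\mathcal B$ be the product of the closed grid cells that contain the $c_i$.

On $\mathcal B$, an edge within a cell is uncapped. An edge between nonadjacent cells is constant. Put $y_i=x_i$ in even cells and $y_i=-x_i$ in odd cells. An edge between adjacent cells then contributes $w_k\min\{\pm(y_i+y_j),\theta\}$. Up to a constant, $f$ therefore agrees on $\mathcal B$ with

$$\tilde f(\mathbf y)=\tfrac12\|\mathbf y-\mathbf b\|^2+\sum_{\text{same cell}}w_k|y_i-y_j|-\sum_{\text{adjacent cells}}w_k\,(e_k(\mathbf y))_+,$$

for some $\mathbf b$, where $e_k(\mathbf y)=y_i+y_j\mp\theta$.

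For a set $H$ of edges between adjacent cells, define $\tilde f_H$ by replacing the last sum with $\sum_{k\in H}w_ke_k(\mathbf y)$. Its minimizer $\mathbf y^H$ solves a convex graph fused lasso problem with data

$$b_i^H=b_i+\sum_{k\in H:\ i\in k}w_k.$$

This can be solved exactly in polynomial time (Chambolle and Darbon 2009). The phase proceeds as follows.

1. Start with the edges that have $e_k\ge0$ at $\mathbf c$.
2. Repeatedly add to $H$ all edges with $e_k(\mathbf y^H)\ge0$, until nothing changes.
3. Repeatedly remove from $H$ all edges with $e_k(\mathbf y^H)\le0$, until nothing changes.

Follow the polygonal path from $\mathbf c$ through the successive $\mathbf y^H$. If it reaches the boundary of $\mathcal B$, start a new phase from the first boundary point. Otherwise, return its endpoint.

**Theorem 3.** *The algorithm returns an exact local minimizer of (5) after solving $O(d^5K^2)$ convex graph fused lasso problems. This count does not depend on $\mathbf u$, $\theta$ or the weights.*

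*Proof.* Each change of $H$ does not increase $\tilde f_H$ at the current point. By strong convexity, moving a distance $r$ along the segment to $\mathbf y^H$ lowers $\tilde f_H$ by at least $r^2/2$. Also, $\tilde f\le\tilde f_H$, with equality at the start.

A path has at most $2K+1$ segments. If it reaches the boundary, its length is at least $\theta/(2d)$. By the Cauchy–Schwarz inequality, $f$ then drops by at least $\theta^2/(8d^2(2K+1))$. Hence at most $d^5(2K+1)$ phases end at the boundary, and each phase uses at most $2K+2$ convex solves.

For correctness, we use a comparison principle. Let $U=\{i:y_i^H>y_i^{H'}\}$. Subtract the two optimality conditions and sum over $U$. Edges inside $U$ cancel. Edges leaving $U$ contribute nonnegatively, because the subdifferential of $|\cdot|$ is monotone. Thus

$$\sum_{i\in U}(y_i^H-y_i^{H'})\le\sum_{i\in U}(b_i^H-b_i^{H'}).\tag{6}$$

So $U$ is empty if $\mathbf b^H\le\mathbf b^{H'}$ on $U$. In particular, $\mathbf y^H$ is nondecreasing in $H$.

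Let $H_1\supset\dots\supset H_m$ be the sets in step 3 of the last phase, with minimizers $\mathbf y^1\ge\dots\ge\mathbf y^m$. At $\mathbf y^m$, we have $e_k>0$ on $H_m$, $e_k\le0$ on $H_1\setminus H_m$, and $e_k<0$ outside $H_1$. Let $Z\subseteq H_1\setminus H_m$ be the edges with $e_k(\mathbf y^m)=0$. Near $\mathbf y^m$,

$$\tilde f=\min\{\tilde f_H:\ H_m\subseteq H\subseteq H_m\cup Z\}.$$

It suffices to show that $\mathbf y^H=\mathbf y^m$ for each such $H$. We know that $\mathbf y^m\le\mathbf y^H\le\mathbf y^1$.

Suppose that $\mathbf y^H\le\mathbf y^t$ with $t<m$. An edge $k\in H\setminus H_{t+1}$ lies in $Z$ and was removed no later than round $t$. So

$$0=e_k(\mathbf y^m)\le e_k(\mathbf y^t)\le0.$$

At both endpoints of this edge, $\mathbf y^t$ and $\mathbf y^m$ therefore agree, and $\mathbf y^H\le\mathbf y^{t+1}$. Consequently, $\mathbf b^H\le\mathbf b^{H_{t+1}}$ wherever $\mathbf y^H$ exceeds $\mathbf y^{t+1}$. By (6), $\mathbf y^H\le\mathbf y^{t+1}$ everywhere.

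Induction gives $\mathbf y^H=\mathbf y^m$. This point is interior to $\mathcal B$, so it is a local minimizer of $f$. ∎

### Discussion

Global hardness was known for particular models. These include concave penalties with a general design (Chen et al. 2017), truncated quadratic regularization of inverse problems (Alexeev and Ward 2010), and Potts energies (Boykov, Veksler, and Zabih 2001), for which approximate minimizers still have statistical guarantees (Fan and Guan 2018). Dichotomies are known over finite domains, for global optimization (Thapper and Živný 2016) and for Boolean local search (Chapdelaine and Creignou 2005). Theorem 1 classifies a family of continuous regularizers, and shows that the local and global boundaries coincide.

The tractable half follows a known route. Preservation of submodularity under partial minimization is due to Topkis (1978). Continuous submodular minimization was developed by Bach (2019). Han, Gómez, and Pang (2022) eliminate continuous variables in a similar way in problems with indicator variables.

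For local solutions, the closest results concern indefinite quadratic programs. Their local minimizers over polytopes cannot be found in polynomial time unless P = NP (Ahmadi and Zhang 2022), and finding their KKT points over a box is CLS-complete (Fearnley et al. 2024). In contrast, (2) is strongly convex between its kinks. Discrete reductions do not transfer directly either, because replacing a bit by two wells makes every assignment a local minimizer. Our rules avoid this by exerting almost no force when their guards are false. Exponentially graded weights and locking gadgets are familiar from Schäffer and Yannakakis (1991) and Skopalik and Vöcking (2008). In Theorem 3, the shifted grid is related to the intervals of Gupta and Tardos (2000), and the two sweeps to monotone iteration in submodular games (Topkis 1979).

Our results have three limits. First, local hardness uses coefficients of exponentially different sizes and requires high accuracy. It does not exclude methods that are polynomial in these sizes and in $1/\xi$. Second, it does not cover critical points in the weaker sense used by Zhong and Kwok, where a term sitting at its cap may take a fractional slope. Third, smooth concave penalties such as the log-sum penalty are not classified.

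## Conclusion

In this paper, we classified the proximal step of capped composite regularizers. Monotonicity and submodularity on orthants make it globally tractable. The failure of either property, in any one seminorm, makes even local minimization PLS-hard. For the graph-guided fused lasso, a common cap and the Euclidean metric restore an efficient local algorithm. The complexity of fractional critical points remains open.

## References

Ahmadi, A. A., and Zhang, J. 2022. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming* 195.

Alexeev, B., and Ward, R. 2010. On the complexity of Mumford-Shah type regularization, viewed as a relaxed sparsity constraint. arXiv:1001.2952.

Bach, F. 2019. Submodular functions: from discrete to continuous domains. *Mathematical Programming* 175.

Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

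Boykov, Y.; Veksler, O.; and Zabih, R. 2001. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 23(11).

Chambolle, A., and Darbon, J. 2009. On total variation minimization and surface evolution using parametric maximum flows. *International Journal of Computer Vision* 84(3).

Chapdelaine, P., and Creignou, N. 2005. The complexity of Boolean constraint satisfaction local search problems. *Annals of Mathematics and Artificial Intelligence* 43.

Chen, Y.; Ge, D.; Wang, M.; Wang, Z.; Ye, Y.; and Yin, H. 2017. Strong NP-hardness for sparse optimization with concave penalty functions. In *International Conference on Machine Learning*.

Fan, Z., and Guan, L. 2018. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics* 46(6B).

Fearnley, J.; Goldberg, P. W.; Hollender, A.; and Savani, R. 2023. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM* 70(1).

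Fearnley, J.; Goldberg, P. W.; Hollender, A.; and Savani, R. 2024. The complexity of computing KKT solutions of quadratic programs. In *Symposium on Theory of Computing*.

Gong, P.; Zhang, C.; Lu, Z.; Huang, J.; and Ye, J. 2013. A general iterative shrinkage and thresholding algorithm for non-convex regularized optimization problems. In *International Conference on Machine Learning*.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Gupta, A., and Tardos, É. 2000. A constant factor approximation algorithm for a class of classification problems. In *Symposium on Theory of Computing*.

Han, S.; Gómez, A.; and Pang, J.-S. 2022. On polynomial-time solvability of combinatorial Markov random fields. Preprint.

Johnson, D. S.; Papadimitriou, C. H.; and Yannakakis, M. 1988. How easy is local search? *Journal of Computer and System Sciences* 37(1).

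Morioka, T. 2001. Classification of search problems and their definability in bounded arithmetic. Master's thesis, University of Toronto.

Schäffer, A. A., and Yannakakis, M. 1991. Simple local search problems that are hard to solve. *SIAM Journal on Computing* 20(1).

Shen, X., and Huang, H. 2010. Grouping pursuit through a regularization solution surface. *Journal of the American Statistical Association* 105(490).

Skopalik, A., and Vöcking, B. 2008. Inapproximability of pure Nash equilibria. In *Symposium on Theory of Computing*.

Thapper, J., and Živný, S. 2016. The complexity of finite-valued CSPs. *Journal of the ACM* 63(4).

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research* 26(2).

Topkis, D. M. 1979. Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM Journal on Control and Optimization* 17(6).

Zhang, T. 2010. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research* 11.

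Zhong, L. W., and Kwok, J. T. 2014. Gradient descent with proximal average for nonconvex and composite regularization. In *AAAI Conference on Artificial Intelligence*.
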